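# Explaining Graph Neural Networks Beyond Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far exact explanations of a fixed Graph Neural Network (GNN) remain tractable. Sandrock et al. (2026) proved that five factual and counterfactual queries are fixed-parameter tractable in treewidth when both aggregation and readout are bounded. We strengthen this theorem in three ways. First, four of the queries are solvable in polynomial time at bounded *clique-width*, for *arbitrary* readouts. This includes finding a minimal sufficient reason, even on graphs where checking a given one is coNP-complete. Second, we prove a converse for the fifth query, which asks for a sufficient reason of minimum size. For a fixed bounded GNN, it is intractable on every graph class of constructibly unbounded treewidth unless $\mathsf{NEXP}\subseteq\mathsf{BPEXP}$. It is also $\Sigma_2^{\mathsf P}$-complete at clique-width two. Third, we determine the optimal dependence on treewidth for all five queries under the Exponential Time Hypothesis, and solve the first four in polynomial time at bounded treewidth for unbounded sum aggregation.

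## 1 Introduction

We consider the problem of explaining, exactly, why a GNN assigns a label to a graph. A *factual* explanation fixes some edges and attributes that force the label. A *counterfactual* explanation lists a few edits that reverse it. Sandrock et al. (2026) captured these notions in five queries: checking a sufficient reason (CSR), deciding whether a small one exists (MSR), finding an inclusion-minimal one (FMSR), counting completions (CC), and deciding whether a close counterfactual exists (MCR). All five are hard for a fixed GNN. Their Theorem 7, which we call the *treewidth theorem*, makes all five fixed-parameter tractable (FPT) in treewidth if the GNN has bounded aggregation and a bounded final readout.

That theorem excludes dense graphs, and it excludes exact sum and mean pooling. Its proof, by Courcelle's theorem, gives no explicit dependence on treewidth. The usual passage to clique-width is unavailable because the queries quantify over sets of edges. We make three contributions.

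**Table 1:** Our results for $n$ vertices, treewidth $t$ and clique-width $c$, omitting polynomial factors. *Locally bounded* GNNs have bounded aggregation and arbitrary readouts. Upper bounds hold for every fixed GNN of the given kind, and lower bounds for some fixed GNN. Running-time lower bounds assume the Exponential Time Hypothesis (ETH). For CSR and CC, clique-width takes the fixed edges into account.

| GNN | Parameter | CSR, CC, FMSR, MCR | MSR | Sandrock et al. |
|---|---|---|---|---|
| bounded | $t$ | $2^{\Theta(t)}$ | $2^{2^{\Theta(t)}}$ | FPT |
| locally bounded | $t$ | $2^{\Theta(t)}$ | NP-complete at $t=1$ | – |
| (locally) bounded | $c$ | $n^{\Theta(c)}$ | $\Sigma_2^{\mathsf P}$-complete at $c=2$ | – |
| sum | $t$ | $n^{O(t)}$, tight for CSR and CC | NP-complete at $t=1$ | CSR co-W[1]-hard |

**Tractability on dense graphs.** We solve CSR, CC, FMSR and MCR in polynomial time at bounded clique-width, allowing any readout in any layer. The main obstacle is FMSR, where greedy deletion can pass through partial instances of large clique-width. We show that every prediction has a sufficient reason of treewidth $O(c)$ that fits the decomposition of the input, and we start the deletion there.

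**A converse to the treewidth theorem.** MSR admits neither extension. One bounded GNN makes it intractable on every class of constructibly unbounded treewidth, with no closure assumption on the class. A sum readout makes it NP-complete on forests.

**Optimal running times.** In the setting of the treewidth theorem, the dependence on treewidth is singly exponential for four queries and doubly exponential for MSR. For sum aggregation, the first four take time $n^{O(t)}$.

**Organisation of the paper.** Section 2 surveys earlier work, and Sections 3 and 4 set up the problems. Sections 5, 6 and 7 present the three contributions, and Section 8 lists what remains open. The appendices contain complete proofs.

## 2 Related Work

**Explanations and their complexity.** Practical GNN explainers search for supporting subgraphs (Ying et al., 2019) or for edge deletions that change the label (Lucic et al., 2022). Barceló et al. (2020b) analysed explainability queries on vector data, and Sandrock et al. (2026) transferred them to graphs. Besides the treewidth theorem, the latter prove that sum aggregation makes CSR co-W[1]-hard in treewidth (their Theorem 8). We reuse their greedy algorithm, their way of forcing an instance encoding into every sufficient reason, and their encoding of existential choices by a tight size bound.

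**Algorithms on decompositions.** Monadic second-order properties that quantify only over vertex sets are tractable at bounded clique-width. With edge sets this fails on complete graphs, unless deterministic and nondeterministic exponential time coincide (Courcelle et al., 2000). Individual edge problems are solved by counting the states in each label class (Espelage et al., 2001; Makowsky et al., 2006), with matching lower bounds (Fomin et al., 2014). Our tables follow this method. Similar counts appear in lifted inference with evidence of bounded treewidth (Kůla et al., 2026). Our singly exponential treewidth bound is close to the meta-theorem of Pilipczuk (2011) for counting modal logic. The layouts in Appendix B are a proof device in the spirit of known hybrids of treewidth and clique-width (Sæther & Telle, 2014; Eiben et al., 2019).

**Necessity of treewidth.** Amarilli et al. (2016) use polynomial grid minors to prove hardness of query evaluation on treewidth-constructible classes, and we adopt that framework. Their reductions single out a subgraph through edge probabilities, edge labels or closure properties. An MSR instance has only vertex attributes, so in our reduction the explanation itself must select the subgraph.

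## 3 Preliminaries

**Graphs, partial instances, and completions.** A graph $G=(V,E,\lambda)$ is simple and undirected, with attributes $\lambda:V\to\{0,1\}^m$ and $n=|V|\ge2$. Its *entries* are its edges and its $mn$ attribute values. A *partial instance* $S$ is a set of entries, called *fixed*. We write $|S|$ for their number and $E_S$ for the fixed edges. Other entries are *free*. A *completion* of $S$ is a graph $(V,F,\lambda')$ with $E_S\subseteq F\subseteq E$ that retains every fixed attribute value.

**GNNs and logic.** We allow a readout in each layer (Barceló et al., 2020a). Starting from $h^{0}(v)=\lambda(v)$, a GNN with $L$ layers computes
$$h^{l+1}(v)=\mathrm{comb}^l\Big(h^l(v),\ \mathrm{agg}^l\{\!\{h^l(u):u\in N(v)\}\!\},\ \mathrm{read}^l\{\!\{h^l(u):u\in V\}\!\}\Big)$$
and outputs $\mathcal M(G)=\mathrm{cls}(\mathrm{read}^L\{\!\{h^L(v):v\in V\}\!\})\in\{0,1\}$. A function of multisets is *$K$-bounded* if capping multiplicities at $K$ never changes its value (Cuenca Grau et al., 2026). We distinguish three kinds of GNN.

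- A *locally bounded* GNN has $K$-bounded aggregations for some $K$ and can be evaluated in polynomial time. Its readouts are unrestricted.
- A *bounded* GNN has $K$-bounded aggregations, no intermediate readouts, and a $K$-bounded final readout. It is locally bounded.
- A *sum-GNN* has sum aggregation, no intermediate readouts, and final sum, mean or max pooling. Its combination functions are ReLU networks with rational weights, and its head thresholds such a network.

The logic GMLC is built from attribute tests, Boolean connectives, and the quantifiers "at least $p$ neighbours satisfy $\psi$" and "at least $p$ vertices satisfy $\psi$". Every GMLC sentence $\varphi$ is computed by a bounded GNN $\mathcal M_\varphi$ (Sandrock et al., 2026, Theorem 1).

**Clique-width.** A *$c$-expression* builds a graph from single vertices with labels in $\{1,\dots,c\}$. Its operations are disjoint union, renaming a label, and inserting all edges between two distinct labels. The *clique-width* is the least $c$ that suffices. Bounded treewidth implies bounded clique-width, while complete graphs have clique-width two.

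A $c$-expression *for $(G,S)$* is one in which each insertion concerns only fixed edges or only free edges. If $S$ fixes all edges or none, every expression for $G$ qualifies.

**Computational complexity.** The GNN is always fixed, and hidden constants depend only on it. We use ETH in the following form: for some $\delta>0$, 3-SAT with $d$ variables and clauses in total is not solvable in time $O(2^{\delta d})$ (Impagliazzo et al., 2001). The class $\mathsf{BPEXP}$ is bounded-error randomised exponential time.

## 4 Explainability Queries

The definitions in this section are due to Sandrock et al. (2026). A partial instance is a *sufficient reason* if $\mathcal M$ gives all its completions the label $\mathcal M(G)$. Supersets of sufficient reasons are sufficient.

> **CSR.** Given $(G,S)$, is $S$ sufficient?
>
> **MSR.** Given $(G,k)$, does some sufficient reason have at most $k$ entries?
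>
> **FMSR.** Given $G$, output an inclusion-minimal sufficient reason.
>
> **CC.** Given $(G,S)$, how many completions have the label $\mathcal M(G)$?
>
> **MCR.** Given $(G,k)$, can at most $k$ edge deletions and attribute flips change the label?

The clique-width of an *instance* is that of $(G,S)$ for CSR and CC, and that of $G$ otherwise.

This convention is necessary, because CSR is coNP-complete on complete graphs when $S$ is arbitrary. To see this, take the GNN of Sandrock et al. that reads two attributes as a colour and detects a monochromatic edge. Given a graph $H$, let $G$ be the complete graph on $V(H)$ in a single colour, and let $S$ fix just $E(H)$. Then $S$ is sufficient exactly when $H$ is not 4-colourable.

## 5 Explanations for Bounded-clique-width Graphs

Our main algorithmic result weakens the hypothesis on the graph and the hypothesis on the GNN together.

**Theorem 1.** *For every fixed locally bounded GNN, CSR, CC, FMSR and MCR can be solved*

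1. *in time $n^{O(c)}$, given a $c$-expression for the instance;*
2. *in polynomial time on every class of instances of bounded clique-width, with no expression given;*
3. *in time $2^{O(\mathrm{tw}(G))}n^{O(1)}$.*

*Proof sketch.* Bounded aggregation assigns each vertex one of constantly many types, and the label depends only on how many vertices have each type. We guess the types and verify them along the decomposition, storing one histogram per label class. This solves CSR, CC and MCR.

For FMSR, order the vertices and let each select its first $K$ neighbours of every type. The selected edges and all attributes form a sufficient reason. Since all vertices use the same order, $O(c)$ vertices cover the selected edges across any cut of the decomposition. Tracking those vertices individually lets us test every subset of this reason in time $n^{O(c)}$. □

On graphs of maximum degree $\Delta$, every aggregation behaves as a $\Delta$-bounded one. Hence, for bounded-degree inputs such as molecules, Theorem 1 covers every GNN of the above form that can be evaluated in polynomial time. The algorithm for MCR also handles edge *insertions* (Appendix B.1).

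Both running times are optimal up to constants in the exponents.

**Theorem 2.** *Assume ETH. For each of CSR, CC, FMSR and MCR, some bounded GNN admits neither a $2^{o(\mathrm{tw}(G))}n^{O(1)}$-time algorithm nor, for any function $f$, an $f(c)\,n^{o(c)}$-time algorithm given a $c$-expression.*

*Proof sketch.* A completion can certify that two sets have equal size by keeping a perfect matching between them. With $c$ complete bipartite graphs, this expresses subset sum in dimension $c$. □

## 6 Minimum Sufficient Reasons Need Bounded Treewidth

Theorem 1 omits MSR. This query already has its full complexity at the smallest clique-width that allows an edge.

**Theorem 3.** *For some bounded GNN, MSR is $\Sigma_2^{\mathsf P}$-complete on graphs of clique-width two.*

*Proof sketch.* We encode a quantified formula in which every literal is adjacent to every variable, and write variable names in unary as stars. A tight size bound makes the explanation fix one variable per literal. If it chooses wrongly, a completion exposes the error by a matching between two stars of different sizes. □

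The hardness is not peculiar to these graphs. A class $\mathcal C$ of unattributed graphs is *treewidth-constructible* if a member of treewidth at least $w$ can be computed in time polynomial in $w$. A query *on $\mathcal C$* takes members of $\mathcal C$ with arbitrary attributes.

**Theorem 4.** *There is one bounded GNN such that, if MSR is solvable in polynomial time on some treewidth-constructible class, then $\mathsf{NEXP}\subseteq\mathsf{BPEXP}$. For the class of complete graphs, the conclusion is $\mathsf{NEXP}=\mathsf{EXP}$.*

*Proof sketch.* We find a subdivided grid-like subgraph and record its degrees in the attributes. The size bound makes the explanation select some subgraph with these degrees, together with a tiling. Completions can expose every way in which the selection fails to be a correctly tiled grid. □

With the treewidth theorem, this gives a characterisation.

**Corollary 1.** *Assume $\mathsf{NEXP}\not\subseteq\mathsf{BPEXP}$, and let $\mathcal C$ have bounded treewidth or be treewidth-constructible. All five queries are solvable in polynomial time on $\mathcal C$ for all bounded GNNs if and only if $\mathcal C$ has bounded treewidth.*

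One cannot expect NP-hardness in Theorem 4. Up to isomorphism there are only polynomially many attributed complete graphs of each size, so many-one NP-hardness would imply $\mathsf P=\mathsf{NP}$ (Mahaney, 1982).

The bounded readout is also indispensable for MSR.

**Theorem 5.** *For some GNN with max aggregation and final sum pooling, MSR is NP-complete on star forests. The same classifier is computed by a sum-GNN.*

*Proof sketch.* Stars encode vectors. A sufficient reason must block every subset with a given sum, and we choose the vectors so that this amounts to covering the edges of a graph. □

## 7 Optimal Running Times for Bounded-treewidth Graphs

Theorems 1 and 2 settle the running time in the treewidth theorem for four queries. The fifth needs one more exponential.

**Theorem 6.** *For every fixed bounded GNN, MSR can be solved in time $2^{2^{O(\mathrm{tw}(G))}}n^{O(1)}$. Under ETH, some bounded GNN admits no $2^{2^{o(\mathrm{tw}(G))}}n^{O(1)}$-time algorithm.*

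*Proof sketch.* For each partial explanation, we store the set of table states that its completions reach. The lower bound is inherited from quantified Boolean formulas. □

Finally, we drop bounded aggregation. The next result adds an algorithm to the co-W[1]-hardness result of Sandrock et al., and shows that its exponent is optimal.

**Theorem 7.** *For every fixed sum-GNN, CSR, CC, FMSR and MCR can be solved in time $n^{O(\mathrm{tw}(G)+1)}$. Under ETH, for some sum-GNN, neither CSR nor CC has an $f(\mathrm{tw}(G))\,n^{o(\mathrm{tw}(G))}$-time algorithm.*

*Proof sketch.* Features take polynomially many values, so they can replace the types. For the lower bound, each complete bipartite graph in Theorem 2 becomes one vertex that compares two counts. □

## 8 Conclusion, Limitations and Future Work

Four of the five queries remain tractable on dense graphs and under arbitrary readouts. Minimum sufficient reasons need both bounded treewidth and a bounded readout, in the sense of Theorems 4 and 5.

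Our hidden constants, including those in the exponents, grow quickly with the depth of the GNN, and we make no claim of practicality. Theorem 4 does not cover classes in which large treewidth is very rare or hard to construct. We leave open the approximability of MSR at bounded clique-width, and the exact graph classes on which FMSR and MCR are tractable.

## AI Use Statement

This paper was produced by an AI system. Its proofs have not been machine-checked or independently refereed.

## A Types of Locally Bounded GNNs

Fix a GNN with $L$ layers and $K$-bounded aggregations. Let $\Gamma_0=\{0,1\}^m$ and $\Gamma_{l+1}=\Gamma_l\times\{0,\dots,K\}^{\Gamma_l}$. Define $\mathrm{tp}_0(v)=\lambda(v)$ and
$$\mathrm{tp}_{l+1}(v)=\Big(\mathrm{tp}_l(v),\ \big(\min\{K,|\{u\in N(v):\mathrm{tp}_l(u)=\sigma\}|\}\big)_{\sigma\in\Gamma_l}\Big).\tag{1}$$
The *type* of $v$ is $\mathrm{tp}(v)=\mathrm{tp}_L(v)$, an element of the constant-size set $\Gamma=\Gamma_L$. Taking first components repeatedly maps $\tau\in\Gamma$ to its truncations $\tau_l\in\Gamma_l$.

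**Lemma 1.** *Graphs with the same histogram of types get the same label. For a bounded GNN, it suffices that the histograms agree after capping at $K$.*

*Proof.* Take two graphs with equal histograms. We show by induction that $h^l(v)$ is the same function of $\mathrm{tp}_l(v)$ in both. This is clear for $l=0$. If it holds for $l$, the multisets of layer-$l$ features coincide, and so do the readouts. Moreover, $\mathrm{tp}_{l+1}(v)$ determines the capped multiset of neighbouring features, because
$$\min\Big\{K,\sum_i a_i\Big\}=\min\Big\{K,\sum_i\min\{K,a_i\}\Big\}.\tag{2}$$
Hence it determines $h^{l+1}(v)$. The case $l=L$ gives the first claim. Without intermediate readouts, the induction needs no assumption on the histograms, and (2) gives the second claim. □

Let $\gamma:V\to\Gamma$ be a guess of the types with $\gamma(v)_0=\lambda(v)$. The *record* of $v$ is $(\gamma(v),a_v)$, where
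$$a_v(\rho)=\min\{K,|\{u\in N(v):\gamma(u)=\rho\}|\}\qquad(\rho\in\Gamma).$$
The number $q$ of possible records is constant. A record $(\tau,a)$ is *consistent* if, for all $l<L$,
$$\tau_{l+1}=\Big(\tau_l,\ \big(\min\{K,\textstyle\sum_{\rho:\rho_l=\sigma}a(\rho)\}\big)_{\sigma\in\Gamma_l}\Big).$$

**Lemma 2.** *All records are consistent if and only if $\gamma=\mathrm{tp}$.*

*Proof.* By (2), consistency says that the truncations of $\gamma$ satisfy recursion (1). Given $\lambda$, this recursion has a unique solution. □

## B Algorithms

### B.1 Counting completions along a layout

For a pair $(G,S)$, let $W$ be the symmetric $V\times V$ matrix with entry $2$ for fixed edges, $1$ for free edges, and $0$ elsewhere. For $G$ alone, take $S=\emptyset$.

Consider a rooted tree $T$ with at most two children per node, and bags $B_x\subseteq V$ such that the nodes containing any vertex $v$ form a nonempty subtree $T(v)$. For a node $x$, define:

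- $U_x$, the vertices that occur at or below $x$;
- $A_x\subseteq U_x$, the vertices that occur only there;
- $O_x=V\setminus U_x$.

We call this a *$(t,c)$-layout* if every bag has at most $t$ vertices and every submatrix $W[A_x,O_x]$ has at most $c$ distinct rows. All our layouts have polynomially many nodes.

A binary tree decomposition of width $w$ is a $(w+1,1)$-layout for every $S$, since no edge joins $A_x$ to $O_x$.

A $c$-expression gives a $(1,c)$-layout. Take the tree of its unions, put each vertex in its leaf, and leave the other bags empty. Vertices that share a label in a subexpression take part in the same later insertions, so their rows agree.

**Lemma 3.** *For a locally bounded GNN, CSR, CC and MCR can be solved in time $2^{O(t)}n^{O(c)}$, given a $(t,c)$-layout of the instance.*

*Proof.* A *piece* consists of a set $U\subseteq V$, a set $D\subseteq E$ of edges within $U$, and a partition of $U$ into *blocks*. A *configuration* of the piece is a pair $(\gamma,F)$ such that $D\cap E_S\subseteq F\subseteq D$ and $\gamma:U\to\Gamma$, with each $\gamma(v)_0$ retaining the fixed attribute values of $v$.

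The *cost* of a configuration is $|D\setminus F|$ plus the total Hamming distance between $\gamma(v)_0$ and $\lambda(v)$ over $v\in U$. Its *signature* consists of its cost and, for each block, the histogram of records in the graph $(U,F)$.

The *table* of a piece stores, for each signature that occurs, the number of configurations with that signature and one witness. Our pieces have at most $t$ singleton blocks and $2c$ further blocks. They therefore have at most $q^t(n+1)^{2cq}(|E|+mn+1)$ signatures. All counts have polynomially many bits.

*Operations.* The table of a one-vertex piece is immediate. Each of the following operations takes time polynomial in $n$ and the table sizes.

**Merge** coarsens the partition. We add the corresponding histograms.

**Glue** takes the union of two pieces with disjoint edge sets, where each common vertex is a singleton block in both. Configurations of the union correspond to pairs of configurations whose guesses agree on the common vertices. The two signatures show whether they agree. They also determine the new signature: at common vertices we add the counters with cap $K$ and charge attribute changes once. We multiply the counts of compatible pairs and sum the products.

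**Connect** adds all edges between two blocks $P,P'$, where $W$ is constant and nonzero on $P\times P'$ and none of these edges is in $D$. Two configurations with the same signature have equally many extensions to each new signature, because record-preserving permutations of $P$ and $P'$ map extensions to extensions. It thus suffices to count the extensions of the witness.

To do so, process the vertices of $P$ one at a time. The state consists of the cost, the histogram of the processed vertices, and the current histogram $\eta$ of $P'$. For the next vertex, choose for each record $s$ the number $j_s$ of its new neighbours in $P'$ that currently have record $s$. There are $\prod_s\binom{\eta(s)}{j_s}$ such neighbourhoods, and all lead to the same state. If the edges are fixed, only $j_s=\eta(s)$ is allowed. There are $n^{O(q)}$ states and transitions, and we keep a witness for each state.

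*Traversing the tree.* The piece at $x$ has vertex set $U_x$. Its edge set $D_x$ contains the edges within $U_x$ that have an end in $A_x$. Its blocks are the singletons of $U_x\setminus A_x\subseteq B_x$ and the classes of equal rows of $W[A_x,O_x]$.

Let $y,z$ be the children of $x$, with empty pieces for missing children. Then $U_x$ is the disjoint union of $A_y$, $A_z$ and $B_x$. Since $A_y\subseteq O_z$ and $A_z\subseteq O_y$, the sets $D_y$ and $D_z$ are disjoint, and common vertices are singleton blocks. We glue the two pieces, and then glue in the remaining vertices of $B_x$.

Every edge of $D_x$ that is still missing joins one of the following pairs of blocks:

1. a class of $A_y$ and a class of $A_z$;
2. a class of $A_y$ and a vertex of $B_x\setminus U_y$, or the same with $z$;
3. two vertices of $B_x$, at least one of them in $A_x$.

In each case, $W$ is constant between the two blocks. In case 1, for example, the rows agree because $A_z\subseteq O_y$, and the columns agree because $A_y\subseteq O_z$. No edge between such blocks has been added, so we connect each pair on which $W$ is nonzero. Finally, $O_x\subseteq O_y\cap O_z$, so the classes of $A_x$ are unions of current blocks. A merge yields the piece at $x$.

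*Answering the queries.* At the root, $U=V$ and $D=E$. Discard the signatures containing an inconsistent record. By Lemma 2, the remaining configurations correspond bijectively to the completions of $S$. By Lemma 1, the label is constant on each signature, and we find it by running $\mathcal M$ on the witness. Summing counts solves CC and CSR. For MCR, take $S=\emptyset$ and find the least cost of a signature with the opposite label. □

To allow edge insertions in MCR, let $D_x$ contain vertex pairs rather than edges. Connect the pairs of blocks with $W=0$ as well, charging one for each pair put into $F$. The running time is unchanged.

### B.2 Sufficient reasons that fit a layout

**Lemma 4.** *Fix a locally bounded GNN. From a $(t,c)$-layout of $G$, we can compute in polynomial time a sufficient reason $S^*$ and a single $(t+6cK|\Gamma|,\,c)$-layout that is valid for $(G,S)$ for every $S\subseteq S^*$.*

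*Proof.* Compute the types in $G$ and fix a linear order on $V$. For each type $\rho$, every vertex *selects* its first $K$ neighbours of type $\rho$, or all of them if there are fewer. Let $S^*$ fix all attributes and each edge $uv$ such that $v$ selects $u$.

Take a completion of $S^*$ and use the types of $G$ as the guess $\gamma$. A vertex with $a$ neighbours of type $\rho$ in $G$ keeps between $\min\{K,a\}$ and $a$ of them. All records are therefore the same as in $G$, and hence consistent. By Lemmas 2 and 1, the types and the label are unchanged. So $S^*$ is sufficient.

Whenever $v$ selects $u$ and the original subtrees $T(u)$ and $T(v)$ are disjoint, add $u$ to every bag on the shortest path between them, including its ends. The nodes containing $u$ still form a subtree.

Consider the tree edge from a node $y$ to its parent. If it lies on the path for such a pair, one of $u,v$ is in $A_y$ and the other is in $O_y$. We bound the number of possible vertices $u$.

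- Suppose $v\in A_y$ and $u\in O_y$. Then $u$ is among the first $K$ vertices of its type in $N(v)\cap O_y$. This set depends only on the row class of $v$, which leaves at most $cK|\Gamma|$ possibilities.
- Suppose $u\in A_y$ and $v\in O_y$. Then $v$ is adjacent to the whole row class of $u$, so $u$ is among the first $K$ vertices of its type in that class. Again there are at most $cK|\Gamma|$ possibilities.

Each node meets at most three tree edges, so each bag gains at most $6cK|\Gamma|$ vertices.

The new sets satisfy $A'_x\subseteq A_x$ and $O'_x\subseteq O_x$. Every edge of $S^*$ now lies in a bag, so none joins $A'_x$ to $O'_x$. For every $S\subseteq S^*$, the matrix $W[A'_x,O'_x]$ is therefore a submatrix of the adjacency matrix between $A_x$ and $O_x$. It has at most $c$ distinct rows. □

**Proof of Theorem 1.** Given a $(t,c)$-layout, Lemma 3 solves CSR, CC and MCR. For FMSR, start from $S^*$, inspect each entry once, and remove it if the rest is sufficient. The result is minimal by monotonicity. By Lemmas 3 and 4, each of the polynomially many tests takes time $2^{O(t+c)}n^{O(c)}=2^{O(t)}n^{O(c)}$.

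Part 1 is the case $t=1$. Part 3 is the case $c=1$, since a tree decomposition of width at most $2\,\mathrm{tw}(G)+1$ can be computed in time $2^{O(\mathrm{tw}(G))}n$ (Korhonen, 2021).

For part 2, let $f(A)$ be the rank of $W[A,V\setminus A]$ over $\mathbb F_3$. This function is symmetric and submodular, with $f(\emptyset)=0$ and $f(\{v\})\le1$. Its *branch-width* is the least $w$ such that some subcubic tree with leaf set $V$ has $f\le w$ on all its edge cuts. A $c$-expression shows that the branch-width is at most $c$. For such a function and fixed $c$, a tree of width at most $3c+1$ can be found in polynomial time (Oum & Seymour, 2006; see Korhonen & Oum, 2026, Theorem 5.3). Rooting this tree at a subdivided edge gives a $(1,3^{3c+1})$-layout. □

### B.3 Smaller tables on tree decompositions

Run the construction of Lemma 3 on a tree decomposition with bags of size at most $t=O(\mathrm{tw}(G)+1)$. Only case 3 of the traversal adds edges. When a vertex is merged into $A_x$, all its edges have been processed and its record is final. We call it *finished*.

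At that moment we discard the configurations in which its record is inconsistent. For GNNs without intermediate readouts, we then need to remember only its contribution to the final readout.

**Proof of Theorem 6, upper bound.** Take $S=\emptyset$. The *short signature* of a surviving configuration consists of the records of the unfinished vertices and the $K$-capped histogram of the types of the finished ones. There are $2^{O(t)}$ short signatures.

A *choice* for a piece declares some edges of $D$, and some attribute values of finished vertices, to be fixed. Its *profile* is the set of short signatures of the surviving configurations that respect it. For each of the $2^{2^{O(t)}}$ profiles, we store the least size of a choice with that profile.

Each operation determines the new profile from the old ones.

- When gluing, the two choices concern disjoint entries. We add their sizes and combine all compatible pairs of short signatures.
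- When adding an edge, we either fix it at cost one or allow both its presence and its absence.
- When finishing a vertex, we try all $2^m$ sets of attributes to fix. We drop the short signatures whose record for this vertex is inconsistent or violates the fixed values, and add its type to the histogram in the others.

At the root, choices are partial instances, and a profile is the set of capped type histograms of all completions. By Lemma 1, a constant-size lookup table decides whether the choice is sufficient. □

**Proof of Theorem 7, upper bound.** By induction over the layers, there are integer constants $b,e$ such that every feature entry on an $n$-vertex graph is a multiple of $1/b$ of absolute value at most $n^e$. Indeed, sums and ReLUs preserve denominators, and each of the constantly many affine maps multiplies the denominator by a constant. Each of these steps increases the bound on the magnitudes by a factor $O(n)$.

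Replace $\Gamma$ by the $n^{O(1)}$ tuples $\tau=(\tau_0,\dots,\tau_L)$ of such feature vectors with $\tau_0\in\{0,1\}^m$. The record of $v$ is now $(\gamma(v),\sum_{u\in N(v)}\gamma(u))$. A record $(\tau,a)$ is consistent if $\tau_{l+1}=\mathrm{comb}^l(\tau_l,a_l)$ for all $l<L$. By induction on $l$, all records are consistent exactly when $\gamma$ lists the true features.

A signature stores the cost, the records of the unfinished vertices, and the sum or coordinatewise maximum of $\gamma(v)_L$ over the finished vertices. There are $n^{O(t)}$ signatures. Gluing, adding an edge and finishing a vertex act on them as before, with uncapped addition. The signature at the root determines the label, which solves CSR, CC and MCR. The decomposition is valid for every $S$, so greedy deletion from the full instance solves FMSR. □

## C Hardness Proofs

In each construction, every vertex has one of constantly many *sorts*, encoded by one attribute per sort. The sentence $\mathrm{One}$ says that every vertex has exactly one sort.

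Suppose that $\mathcal M(G)=1$ and that $\mathcal M$ accepts only graphs satisfying $\mathrm{One}$. Then every sufficient reason fixes all sort attributes, since flipping any one of them violates $\mathrm{One}$. We use this observation of Sandrock et al. throughout.

### C.1 Lower bounds under ETH

Take a 3-CNF formula with three literal occurrences per clause, and with $d$ variables and clauses in total. Introduce a 0/1 unknown for each literal and two slack unknowns for each clause. The formula is satisfiable exactly when the $d$ equations
$$x+\bar x=1,\qquad \ell_1+\ell_2+\ell_3+s+s'=3$$
have a 0/1 solution.

For $c\le d$, split the equations into $c$ nonempty groups of size at most $\lceil d/c\rceil$, and read each group as one equation in base 6. No carries occur, as each left-hand side is at most 5. We obtain vectors $a_1,\dots,a_{2d},b\in\mathbb N^c$ with entries below $6^{\lceil d/c\rceil}$. The formula is satisfiable exactly when some subfamily of the $a_i$ sums to $b$.

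**Proof of Theorem 2.** For each $i$, create a star with a centre of sort Centre and, for each $j\le c$, with $a_i(j)$ vertices of sort Leaf in group $j$. For each $j$, add $b(j)$ vertices of sort Target, adjacent to all leaves in group $j$. Groups are not recorded in the attributes. Call this graph $G$.

The GMLC sentence $\mathrm{Sol}$ states that:

- every target has exactly one leaf neighbour;
- every leaf has at most one target neighbour;
- at every centre, either all or none of the adjacent leaves have a target neighbour.

Let $S_0$ fix all attributes and all star edges. It has a completion satisfying $\mathrm{Sol}$ exactly when some subfamily sums to $b$. If $G\models\mathrm{Sol}$, the formula is satisfiable and we stop. Assume otherwise.

*CSR, CC and FMSR.* Let $\varphi$ be the conjunction of $\mathrm{One}$, $\neg\mathrm{Sol}$, and "every leaf has a centre neighbour". Then $G\models\varphi$, and $S_0$ is sufficient exactly when the formula is unsatisfiable. So CSR and CC decide satisfiability. Every sufficient reason contains $S_0$, because deleting a star edge violates $\varphi$. Hence FMSR returns $S_0$ exactly when the formula is unsatisfiable.

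*MCR.* Let $k\ge0$ be the number of leaf–target edges minus the number of targets. Attach $k+1$ pendant *guards* to every leaf and every target, using two new sorts. Let $\varphi'$ state $\mathrm{Sol}$, that all neighbours of leaf guards are leaves, and that all neighbours of target guards are targets. The new graph violates $\varphi'$. A subfamily summing to $b$ gives a counterfactual with exactly $k$ deletions.

Conversely, suppose at most $k$ edits make $\varphi'$ true. Each original leaf and target has a guard whose attributes and edge are untouched, so it is still a leaf or a target, respectively. Each target then keeps at most one edge to an original leaf. This accounts for all $k$ edits. The result is thus a completion of $S_0$ with untouched guards, and it yields a subfamily summing to $b$.

*Widths.* Both graphs have $(c+3)$-expressions. First attach the guards, which get a label that is never joined again. Build each star separately, labelling its leaves by their groups and its centre by $c+1$, and take the union of the stars. For each $j$, add the targets of group $j$ with label $c+2$, join them to label $j$, and rename them to $c+1$. No insertion mixes star edges with leaf–target edges.

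For constant $c$, we have $n\le d^{O(1)}2^{O(d/c)}$. An $f(c)n^{o(c)}$-time algorithm would therefore contradict ETH for sufficiently large $c$. For $c=d$, there are $O(d)$ vertices besides the polynomially many pendant guards. The treewidth is then $O(d)$, which excludes time $2^{o(\mathrm{tw})}n^{O(1)}$. □

**Proof of Theorem 7, lower bound.** Take the graph $G$ above without its leaf–target edges. For each group, add a vertex of sort Hub adjacent to the leaves and targets of that group. Removing the hubs leaves a forest, so the treewidth is at most $c+1$. Add an attribute Sel that is zero everywhere. Let $S$ fix every entry except Sel at the centres.

A two-layer sum-GNN computes
$$s(v)=\sum_{u\in N(v)}\mathrm{Sel}(u)-\mathrm{Target}(v),\qquad h(v)=\min\Big\{\mathrm{Hub}(v),\ \Big|\sum_{u\in N(v)}s(u)\Big|\Big\},$$
and outputs $\max_v h(v)$. On a completion, it outputs 0 exactly when the selected vectors sum to $b$. Since $b\ne0$, it outputs 1 on the input graph. Thus $S$ is sufficient exactly when the formula is unsatisfiable, and the calculation above applies. □

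**Proof of Theorem 6, lower bound.** Under ETH, the truth of $\exists X\forall Y\psi$ with $\psi$ in DNF cannot be decided in time $2^{2^{o(w)}}|\psi|^{O(1)}$, where $w$ is the treewidth of the primal graph (Lampis & Mitsou, 2017).

Split each long term into a chain $(\ell_1\wedge\ell_2\wedge z_1)\vee(\neg z_1\wedge\ell_3\wedge z_2)\vee\cdots$ with fresh universal variables. This gives a 3-DNF formula with the same truth value and increases $w$ by at most two.

Sandrock et al. (2026, Theorem 3) reduce this problem to MSR for a bounded GNN. Apart from a component of constant size, their graph has a vertex for each variable, term and literal occurrence, and joins each occurrence to its variable and its term. The variables of a term share a bag of the primal decomposition. Attach to it a bag holding these variables, the term and its three occurrences. The graph therefore has treewidth $w+O(1)$, and the lower bound transfers. □

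### C.2 Minimum sufficient reasons at clique-width two

**Proof of Theorem 3.** Membership holds because we can guess $S$ and then quantify universally over its completions.

For hardness, we reduce from the $\Sigma_2^{\mathsf P}$-complete problem of deciding $\Psi=\exists X\forall Y\psi$, where $\psi$ is in DNF with three literal occurrences per term (Stockmeyer, 1976). Assume that $X\neq\emptyset$ and that $\psi$ has a term. Number the variables $z_1,\dots,z_p$.

*The graph.* We build two star forests.

- The first has a star for each $z_i$. Its centre has sort Ex or Un, according to the quantifier, and its $i$ leaves have sort Name.
- The second has a star for each term, with a centre of sort Term. If the $j$-th literal of the term uses $z_i$, the star has one leaf of sort $\mathrm{Pos}_j$ or $\mathrm{Neg}_j$, according to the sign, and $i$ leaves of sort $\mathrm{Ref}_j$.

Obtain $G$ by adding all edges between the two forests. It is built from single vertices by disjoint unions and complete joins, so it has clique-width two. There are four more attributes, $\mathrm T$, $\mathrm F$, $\mathrm B$ and $\mathrm{Mark}$. They are zero, except that $\mathrm T=\mathrm F=1$ on Ex vertices.

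*The sentence.* Write $\mathrm{Var}=\mathrm{Ex}\vee\mathrm{Un}$ and $\mathrm{Lit}_j=\mathrm{Pos}_j\vee\mathrm{Neg}_j$. Write $\Diamond\chi$ for "some neighbour satisfies $\chi$".

The sentence $\varphi_1$ states $\mathrm{One}$ and that every vertex satisfies, for $j=1,2,3$,
$$\mathrm{Name}\vee\mathrm{Lit}_j\to\Diamond\mathrm{Var},\qquad \mathrm{Ref}_j\vee\mathrm{Lit}_j\to\Diamond\mathrm{Term},\qquad \mathrm{Ex}\to\mathrm T\vee\mathrm F.$$

The sentence $\varphi_2$ states that some Term vertex has, for each $j$, a neighbour satisfying
$$\big(\mathrm{Pos}_j\wedge\Diamond((\mathrm{Ex}\wedge\mathrm T)\vee(\mathrm{Un}\wedge\mathrm B))\big)\ \vee\ \big(\mathrm{Neg}_j\wedge\Diamond((\mathrm{Ex}\wedge\mathrm F)\vee(\mathrm{Un}\wedge\neg\mathrm B))\big).$$

Let $P_j$ be the set defined by $\mathrm{Ref}_j\wedge\Diamond(\mathrm{Term}\wedge\mathrm{Mark})$, and $P'$ the set defined by $\mathrm{Name}\wedge\Diamond(\mathrm{Var}\wedge\mathrm{Mark})$. The *objection* $\mathrm{Obj}_j$ states that:

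1. exactly one Term vertex and exactly one Var vertex are marked;
2. no $\mathrm{Lit}_j$ neighbour of the marked Term vertex has an unmarked Var neighbour;
3. the edges between $P_j$ and $P'$ form a matching that covers exactly one of the two sets.

These conditions are in GMLC. For condition 3, say that each vertex of either set has at most one neighbour in the other, and that exactly one of the sets contains a vertex with none. Put
$$\varphi=\varphi_1\wedge\varphi_2\wedge\neg\mathrm{Obj}_1\wedge\neg\mathrm{Obj}_2\wedge\neg\mathrm{Obj}_3.$$
Then $G\models\varphi$, since nothing is marked and every literal is adjacent to an Ex vertex with $\mathrm T=\mathrm F=1$.

*The size bound.* By $\varphi_1$, every sufficient reason fixes all sort attributes and all star edges. It also fixes at least one edge from each literal to a variable, and at least one of $\mathrm T,\mathrm F$ at each Ex vertex. These requirements concern disjoint sets of entries. Let $k$ be the least size that meets them.

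A partial instance of size $k$ that meets them is described by a map $\omega$ from literal occurrences to variables and an assignment $\alpha$ to $X$. Denote it by $S(\omega,\alpha)$. It leaves $\mathrm B$ and $\mathrm{Mark}$ free, and all its completions satisfy $\varphi_1$.

*Incorrect maps.* Suppose the $j$-th literal of some term uses $z_i$, but $\omega$ sends it to $z_{i'}$ with $i'\ne i$. Mark this term and $z_{i'}$. Keep only the fixed edges and a maximum matching between $P_j$ and $P'$, which are completely joined in $G$. These sets have sizes $i$ and $i'$, so $\mathrm{Obj}_j$ holds. Hence $S(\omega,\alpha)$ is not sufficient.

*The correct map.* Suppose $\omega$ sends each occurrence to its own variable. In any completion satisfying conditions 1 and 2, the marked variable is that of the $j$-th literal of the marked term. Then $|P_j|=|P'|$, so condition 3 fails. Thus no completion satisfies an objection.

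Fix the assignment $\beta$ to $Y$ given by $\mathrm B$. If all free edges are absent and all free values of $\mathrm T,\mathrm F$ are zero, then $\varphi_2$ holds exactly when $\psi(\alpha,\beta)$ does. Adding edges or raising $\mathrm T,\mathrm F$ preserves $\varphi_2$. Hence $S(\omega,\alpha)$ is sufficient exactly when $\psi(\alpha,\beta)$ holds for all $\beta$.

So $G$ has a sufficient reason of size at most $k$ if and only if $\Psi$ is true. □

### C.3 Minimum sufficient reasons on classes of large treewidth

We use two published results.

*Tiling* (Gottesman & Irani, 2013). There are a fixed finite tile set, fixed horizontal and vertical compatibility relations, and a designated tile for which the following problem is NEXP-complete. Given $g$ in binary, can the $g\times g$ grid be tiled compatibly with the designated tile in its four corners?

*Grid minors* (Chekuri & Chuzhoy, 2016). For some constant $e$, every graph of treewidth at least $g^e$, with $g\ge2$, has a $g\times g$ grid minor. A randomised polynomial-time algorithm finds a model of it with high probability.

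**Proof of Theorem 4.** Let $\mathcal C$ be treewidth-constructible, and let $g\ge2$ be a tiling instance.

*The graph.* Define a graph $Q$ with *terminals* $\mathrm{in}_{ij}$ and $\mathrm{out}_{ij}$ for $0\le i,j<g$. It has three kinds of edges:

- kind 0 joins $\mathrm{in}_{ij}$ to $\mathrm{out}_{ij}$;
- kind 1 joins $\mathrm{out}_{ij}$ to $\mathrm{in}_{i+1,j}$;
- kind 2 joins $\mathrm{out}_{ij}$ to $\mathrm{in}_{i,j+1}$.

The $4g\times4g$ grid contains a subdivision of $Q$ in which every edge is subdivided. Relative to the point $(4i,4j)$, place $\mathrm{in}_{ij}$ at $(0,0)$ and $\mathrm{out}_{ij}$ at $(1,1)$. Route kind 0 through $(1,0)$, kind 1 through $(2,1),(2,0),(3,0)$, and kind 2 through $(1,2),(0,2),(0,3)$.

A minor model of a graph of maximum degree three yields a subdivision in polynomial time. In randomised time $g^{O(1)}$, we thus obtain $G\in\mathcal C$ and a subgraph $H\subseteq G$ that is such a subdivision of $Q$. This subgraph need not be induced.

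Give each vertex a *role*. Terminals have role In or Out, inner vertices of paths of kind $j$ have role $\mathrm{Wire}_j$, and vertices outside $H$ have role Idle. Terminals also carry the *flags* West, East, South and North when $i=0$, $i=g-1$, $j=0$ and $j=g-1$, respectively. The *demand* of a vertex lists how many neighbours of each role it has in $H$.

The sort of a vertex consists of its role, flags and demand, so there are constantly many sorts. We add one attribute per tile, equal to 1 exactly on Out vertices. We also add constantly many *marks*, all zero.

The sentence $\mathrm{Enough}$ states $\mathrm{One}$, that each vertex has at least the demanded number of neighbours of each role, and that each Out vertex has at least one tile. The sentence $\mathrm{Exact}$ states the same with both occurrences of "at least" replaced by "exactly".

*Exact subgraphs.* Consider a spanning subgraph of $G$ with the same sorts that satisfies $\mathrm{Exact}$. Each $\mathrm{Wire}_j$ vertex has two neighbours, which are terminals or $\mathrm{Wire}_j$ vertices. Terminals are pairwise nonadjacent, and each has at most one $\mathrm{Wire}_j$ neighbour.

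Thus each terminal $p$ with a $\mathrm{Wire}_j$ neighbour is joined by a path through $\mathrm{Wire}_j$ vertices to a unique other terminal $\pi_j(p)$. On Out vertices, define the partial maps $r=\pi_0\circ\pi_1$ and $u=\pi_0\circ\pi_2$. Call the subgraph with its tiles *good* if the following hold.

(a) The non-idle vertices induce a connected graph.

(b) Each $\pi_j$ pairs In vertices with Out vertices. The map $\pi_0$ preserves all flags, $\pi_1$ preserves South and North, and $\pi_2$ preserves West and East.

(c) We have $r(u(p))=u(r(p))$ whenever both sides are defined.

(d) The tiles of $p$ and $r(p)$ are horizontally compatible, and those of $p$ and $u(p)$ are vertically compatible. Out vertices with two flags carry the designated tile.

*Claim: a good subgraph exists if and only if the grid can be tiled.*

A tiling makes $H$ good. Conversely, take a good subgraph. By (b) and the demands, $r$ is a bijection from the non-East to the non-West Out vertices, and it preserves South and North. Likewise, $u$ is a bijection from the non-North to the non-South Out vertices, and it preserves West and East.

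Let $o$ be the unique Out vertex flagged South and West. Since $r$ is injective and $o$ is not in its image, the sequence $o,r(o),\dots$ has distinct elements and ends at an East vertex. Let $a$ be its length, and define $b$ in the same way for $u$.

Put $p_{ij}=u^j(r^i(o))$ for $i<a$ and $j<b$. We show by induction on $j$ that row $j$ is defined, satisfies $r(p_{ij})=p_{i+1,j}$ for $i<a-1$, and has the flags of row $j$ of an $a\times b$ grid. This holds for $j=0$.

If it holds for some $j<b-1$, no vertex of row $j$ is North. So row $j+1$ is defined and inherits the West and East flags. Condition (c) gives $r(p_{i,j+1})=p_{i+1,j+1}$. The whole row therefore has the South and North flags of $u^{j+1}(o)$, which completes the induction.

It follows that the set of all $p_{ij}$ is closed under $r$, $u$ and their inverses. By (a), it contains every Out vertex. Exactly $g$ Out vertices are South and exactly $g$ are West, so $a=b=g$. Condition (d) now gives a tiling, and the claim follows.

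*Objections.* We construct a fixed GMLC sentence $\mathrm{Obj}$ with two properties. It is false when all marks are zero. On an exact subgraph, some setting of the marks satisfies it if and only if the subgraph is not good.

A violation of (a) is certified by marking a nonempty proper subset of the non-idle vertices that no edge leaves.

Each violation of (b), (c) or (d) matches one of finitely many patterns. A pattern involves constantly many terminals, their attributes, inequalities between them, and positive facts $\pi_j(p)=p'$. Name each terminal by a mark that must hold at exactly one vertex. Attributes and inequalities are then expressible in GMLC.

To certify $\pi_j(p)=p'$, require $p\neq p'$ and use another mark for a set $Z$ consisting of $p$, $p'$ and some $\mathrm{Wire}_j$ vertices. Require that $p$ and $p'$ each have one neighbour in $Z$, and that every other vertex of $Z$ has two. Following the path from $p$ shows that such a set exists exactly when $\pi_j(p)=p'$.

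Let $\mathrm{Obj}$ be the disjunction of all these certificates, and put
$$\varphi=\mathrm{Enough}\wedge\neg(\mathrm{Exact}\wedge\mathrm{Obj}).$$
This sentence depends neither on $g$ nor on $\mathcal C$, and $G\models\varphi$.

*The size bound.* Every sufficient reason $S$ fixes all sort attributes and at least one tile at each Out vertex. The completion with edge set $E_S$ must meet all demands. Summing degrees gives $|E_S|\ge|E(H)|$, with equality only if every demand is met exactly.

Let $k$ be the number of sort entries plus $|E(H)|+g^2$. A sufficient reason of size at most $k$ then consists of the sort entries, the edges of an exact subgraph, and one tile per Out vertex.

Consider any partial instance of this form. All its completions satisfy $\mathrm{Enough}$. A completion satisfies $\mathrm{Exact}$ precisely when it has no further edge and no further tile on an Out vertex. The marks are free. Hence the partial instance is sufficient if and only if its subgraph is good.

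By the claim, $(G,k)$ is a yes-instance exactly when the grid can be tiled. A polynomial-time algorithm for MSR on $\mathcal C$ would therefore decide the tiling problem in randomised time $g^{O(1)}$, which is exponential in the length of $g$. This gives $\mathsf{NEXP}\subseteq\mathsf{BPEXP}$. In a complete graph, $H$ can be found deterministically, which gives $\mathsf{NEXP}=\mathsf{EXP}$. □

### C.4 Minimum sufficient reasons with sum pooling

**Proof of Theorem 5.** Membership in NP follows from the algorithm for CSR in Theorem 1.

For hardness, let $(H,\kappa)$ be a vertex cover instance with $V(H)=\{1,\dots,p\}$. For each vertex $i$ and edge $ij$, define
$$a_i=(0,1,i,i^2),\qquad a_{ij}=(1,\,0,\,2p-i-j,\,2p^2-i^2-j^2),\qquad b=(1,2,2p,2p^2).$$
A subfamily summing to $b$ consists of one $a_{ij}$ and two vectors $a_{i'},a_{j'}$, with $i'+j'=i+j$ and $i'^2+j'^2=i^2+j^2$. These equations force $\{i',j'\}=\{i,j\}$. So the solutions are exactly the triples $\{a_i,a_j,a_{ij}\}$.

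In a set meeting all these triples, we may replace $a_{ij}$ by $a_i$. The least size of such a set is therefore the vertex cover number of $H$.

For each vector $a$ in the family, create a star with a centre of sort Centre and $a(s)$ leaves of sort $\mathrm{Leaf}_s$, for $s=1,\dots,4$. Add $b(s)$ isolated vertices of sort $\mathrm{Target}_s$, and an attribute Sel that is zero everywhere. The GNN accepts if and only if:

- $\mathrm{One}$ holds and every leaf has a centre neighbour; and
- for some $s$, the number of $\mathrm{Leaf}_s$ vertices with a neighbour satisfying Sel differs from the number of $\mathrm{Target}_s$ vertices.

The local indicators are computable with ReLU networks and either max or sum aggregation. Sum pooling counts them, and a ReLU head compares the counts. The constructed graph is accepted.

Every sufficient reason contains the set $S_0$ of all edges and sort entries. A superset of $S_0$ is sufficient exactly when the centres at which it fixes Sel meet every solution triple. Hence a sufficient reason of size at most $|S_0|+\kappa$ exists if and only if $H$ has a vertex cover of size at most $\kappa$. □
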